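\documentclass[11pt,letterpaper]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theoremst}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\sca}[2]{\langle #1 | #2\rangle}
\newcommand{\nr}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\vert #1\right\vert}
\newcommand{\Rsp}{\mathbb{R}}
\newcommand{\Wass}{\mathrm{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\L}{\mathrm{L}}
\newcommand{\Prob}{\mathcal{P}}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Stability of optimal transport maps by restriction to segments]{Quantitative stability of optimal transport maps by restriction to segments}
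\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\rho$ be a probability density on a compact convex subset of $\Rsp^d$, lying between two positive constants. Delalande and Mérigot proved that the Brenier potential and the Brenier map from $\rho$ to $\mu$ are Hölder continuous functions of $\mu$ for the distance $\Wass_1$, under a bound on a moment of $\mu$. We give a short and elementary proof of their theorem, including the case of unbounded targets. It rests on one finite-difference inequality for convex functions of a real variable. Applying it on the segment between two random points gives the estimate on potentials, and applying it on lines parallel to the axes gives the estimates on maps.
\end{abstract}

\maketitle

\section{Introduction}

For a probability measure $\mu$ on $\Rsp^d$, write $M_p(\mu)=\int\nr{y}^p\dd\mu(y)$, and let $\Prob_2(\Rsp^d)$ consist of those $\mu$ for which $M_2(\mu)$ is finite. For $q\in\{1,2\}$, the Wasserstein distance between two such measures is
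$$ \Wass_q(\mu,\nu)=\Big(\min_{\pi}\int\nr{y-y'}^q\dd\pi(y,y')\Big)^{1/q}, $$
where $\pi$ ranges over the couplings of $\mu$ and $\nu$. By Brenier's theorem \cite{Brenier}, when $q=2$ and the first measure has a density, the optimal coupling is unique and is carried by the graph of the gradient of a convex function.

\begin{definition}[Potentials and maps]\label{def:Brenier}
Throughout, $\X\subset\Rsp^d$ is a compact convex set and $\rho$ is a probability density on $\X$ with $0<m_\rho\leq\rho\leq M_\rho<+\infty$. To each $\mu\in\Prob_2(\Rsp^d)$ we attach
\begin{itemize}
\item its \emph{Brenier potential} $\phi_\mu\in\L^2(\rho)$, the lower semi-continuous convex function on $\X$ determined by $(\nabla\phi_\mu)_\#\rho=\mu$ and $\int\phi_\mu\dd\rho=0$;
\item its \emph{Brenier map} $T_\mu=\nabla\phi_\mu$.
\end{itemize}
\end{definition}

The law of $(T_\mu,T_\nu)$ under $\rho$ couples $\mu$ and $\nu$, whence
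$\Wass_2(\mu,\nu)\leq\nr{T_\mu-T_\nu}_{\L^2(\rho,\Rsp^d)}$.
The stability problem asks for a bound in the other direction. Such a bound limits the distortion incurred in \emph{linearized optimal transport}, where a measure $\mu$ is represented by the vector $T_\mu$ of a Hilbert space.

\subsection*{Existing results}
An argument of Ambrosio, published in \cite{Gigli}, gives the Hölder exponent $1/2$ when one of the two maps is Lipschitz. For arbitrary targets in a compact set, Berman \cite{Berman} obtained an exponent depending on $d$, and Mérigot, Delalande and Chazal \cite{MDC} one that does not. Our subject is the main theorem of \cite{DM}. Subscripts list the quantities on which a constant may depend.

\begin{theoremst}[Delalande, Mérigot]
Let $p>d$ and $p\geq4$, and let $\mu,\nu\in\Prob_2(\Rsp^d)$ satisfy $M_p(\mu),M_p(\nu)\leq M_p<+\infty$. Then
\begin{align}
\nr{T_\mu-T_\nu}_{\L^2(\rho,\Rsp^d)}&\leq C_{d,p,\X,\rho,M_p}\Wass_1(\mu,\nu)^{\frac{p}{6p+16d}},\label{eq:DM-maps}\\
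\nr{\phi_\mu-\phi_\nu}_{\L^2(\rho)}&\leq C_{d,p,\X,\rho,M_p}\Wass_1(\mu,\nu)^{\frac12}.\label{eq:DM-pot}
\end{align}
For targets carried by a compact set $\Y$,
\begin{equation}\label{eq:DM-compact}
\nr{T_\mu-T_\nu}_{\L^2(\rho,\Rsp^d)}\leq C_{d,\X,\Y,\rho}\Wass_1(\mu,\nu)^{\frac16}.
\end{equation}
\end{theoremst}

In \cite{DM}, estimate \eqref{eq:DM-pot} comes from the strong convexity of the functional $\psi\mapsto\int\psi^*\dd\rho$. The proof combines the Brascamp--Lieb inequality, an approximation based on Caffarelli's regularity theory, and Morrey's inequality. A Gagliardo--Nirenberg type inequality then carries the estimate from potentials to maps. Both parts have since been revisited.

For the potentials, Letrouit and Mérigot \cite[Theorem 2.1]{LM} gave another proof of strong convexity for compact targets, and \cite{Delalande,MT} proceed by entropic regularization. These proofs also study the functional, or a regularization of it, along an interpolation, and rely on the Brascamp--Lieb or Prékopa--Leindler inequality. In a sub-Riemannian setting, Han and Zhu \cite{HZ} control maps and potentials by a single concavity gap, and derive a local variance estimate from joint convexity in a curve parameter and an interpolation parameter. Potentials were recently shown to be Lipschitz for $\Wass_2$ when $\rho$ is uniform \cite{OpenAI} or log-concave \cite{LMan} on $\X$. Even for such $\rho$, this does not directly give \eqref{eq:DM-pot}, since a $p$-th moment bound only yields $\Wass_2\leq C\,\Wass_1^{(p-2)/(2p-2)}$.

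For the maps, Mérigot \cite{Merigot} reached the sharp exponent $1/4$ in \eqref{eq:DM-compact}, for any bounded and compactly supported source density. He uses the estimates of \cite{CDM} on the size of the nearly singular set of a convex function. Ruan \cite{Ruan} combined these estimates with proximal maps to treat targets with a moment of order $p>2$, with exponent $\frac{p-2}{4p-2}$. Wang and Wang \cite{WW} obtained the same two exponents, the second in terms of $\Wass_2$, from a second-order estimate on Moreau--Yosida envelopes. These arguments bypass the stability of potentials, so that \eqref{eq:DM-pot} requires a separate proof.

\subsection*{Contributions}
We deduce all three estimates from one inequality on an interval, Lemma~\ref{lem:1d}. Beyond Definition~\ref{def:Brenier}, the proof uses only the first-order properties of convex functions, Fubini's theorem and Hölder's inequality. It works directly on the two given potentials, with no regularization, no interpolation between them and no second derivatives.

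\begin{theoremst}[Theorems \ref{th:pot} and \ref{th:maps}]
Let $\mu,\nu\in\Prob_2(\Rsp^d)$ satisfy $M_p(\mu),M_p(\nu)\leq M_p<+\infty$. Then
\begin{align*}
\nr{T_\mu-T_\nu}_{\L^2(\rho,\Rsp^d)}&\leq C_{d,\X,\rho,M_p}\Wass_1(\mu,\nu)^{\frac{p-2}{4p-2}}&&\text{if }p>2,\\
\nr{\phi_\mu-\phi_\nu}_{\L^2(\rho)}&\leq C_{d,p,\X,\rho,M_p}\Wass_1(\mu,\nu)^{\frac12}&&\text{if }p>d.
\end{align*}
For targets carried by a compact set $\Y$,
$$\nr{T_\mu-T_\nu}_{\L^2(\rho,\Rsp^d)}\leq C_{d,\X,\Y,\rho}\Wass_1(\mu,\nu)^{\frac14}.$$
\end{theoremst}

\begin{remark}[Comparison of exponents]\label{rk:exponents}
This statement contains \eqref{eq:DM-maps}--\eqref{eq:DM-compact}. Indeed, $\Wass_1(\mu,\nu)$ is at most $2M_p^{1/p}$, or $\diam(\Y)$ in the compact case, so an exponent can be lowered by changing the constant. Moreover $\frac14>\frac16$, and for $p\geq4$
$$\frac{p-2}{4p-2}>\frac{p}{6p+16}\geq\frac{p}{6p+16d},$$
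the first inequality being equivalent to $p^2+3p>16$.
\end{remark}

\begin{remark}[Origin of the ideas]
The improved exponents are those of \cite{Merigot,Ruan,WW}; the contribution here is the proof. Proposition~\ref{prop:gap} is the standard duality computation, see \cite[proof of Corollary 3.2]{DM}. Balancing a duality gap against the oscillation of a gradient at a small scale is the mechanism of \cite{Merigot,Ruan}, and the first step of Lemma~\ref{lem:1d} is a one-dimensional form of the Br{\o}ndsted--Rockafellar lemma \cite{BR}. Slopes are also truncated in \cite{Ruan,WW}, and restriction to lines is used in \cite[\S5]{DM} for the Gagliardo--Nirenberg type inequality. The average over segments in \S\ref{sec:pot} is the classical one behind the Poincaré and Morrey inequalities \cite[Chapter 7]{GT}. What I have not found elsewhere is the restriction of the pointwise Fenchel--Young gap to segments, and the resulting two-point inequality \eqref{eq:two-point}, which takes the place of strong convexity.
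\end{remark}

We bound the gap and prove the one-dimensional inequality in \S\ref{sec:gap}. We then apply them to the potentials (\S\ref{sec:pot}) and, independently, to the maps (\S\ref{sec:maps}).

\section{Coercivity of the Fenchel--Young gap}\label{sec:gap}

Fix $\mu,\nu\in\Prob_2(\Rsp^d)$ and abbreviate, for the rest of the article,
$$u=\phi_\mu,\qquad v=\phi_\nu,\qquad D=\diam(\X),\qquad W=\Wass_1(\mu,\nu).$$
The convex functions $u$ and $v$ are finite and locally Lipschitz on the interior $\Omega$ of $\X$. The set $\Omega'\subset\Omega$ where both are differentiable has full measure in $\X$. The conjugate $v^*(y)=\sup_{z\in\X}\,(\sca{z}{y}-v(z))$ is finite on $\Rsp^d$, because $\X$ is bounded and $v$ has an affine minorant, and likewise for $u^*$. We define the \emph{Fenchel--Young gap} by
$$g(x)=v(x)+v^*(\nabla u(x))-\sca{x}{\nabla u(x)}\qquad(x\in\Omega'),$$
and $g=0$ outside $\Omega'$. By definition of $v^*$,
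\begin{equation}\label{eq:subgradient}
\forall x\in\Omega',\ \forall z\in\Omega,\qquad v(z)\geq v(x)+\sca{\nabla u(x)}{z-x}-g(x).
\end{equation}
Taking $z=x$ shows that $g\geq0$. Thus $\nabla u(x)$ is a subgradient of $v$ at $x$ up to the error $g(x)$. This error is small on average.

\begin{proposition}[Size of the gap]\label{prop:gap}
One has $\displaystyle\int_\Omega g(x)\dd x\leq DW/m_\rho$.
\end{proposition}

On an interval, approximate subgradients are close to the derivative in $\L^1$, once large slopes are cut off. We write $[s]_R=\max(-R,\min(s,R))$.

\begin{lemma}[Coercivity on an interval]\label{lem:1d}
Let $b$ be a real-valued convex function on a bounded open interval $I$. Let $\sigma$ and $\gamma\geq0$ be measurable functions on $I$ such that, for almost every $t\in I$,
\begin{equation}\label{eq:hyp-1d}
\forall s\in I,\qquad b(s)\geq b(t)+\sigma(t)(s-t)-\gamma(t).
\end{equation}
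Then, for every $R>0$,
$$\int_I\abs{[\sigma]_R-[b']_R}\dd t\leq4\Big(R\int_I\gamma\dd t\Big)^{1/2}.$$
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
The function $f=v^*-u^*$ is $D$-Lipschitz, since
$$f(y)-f(y')\leq\max_{z\in\X}\sca{z}{y-y'}-\min_{z\in\X}\sca{z}{y-y'}\leq D\nr{y-y'}.$$
The Fenchel--Young equality $\sca{x}{\nabla u(x)}=u(x)+u^*(\nabla u(x))$ gives $g=f(\nabla u)+v-u$ on $\Omega'$. Exchanging $u$ and $v$ in the inequality $g\geq0$ gives $0\leq-f(\nabla v)+u-v$. Adding the two, we get $g\leq f(\nabla u)-f(\nabla v)$. If $\pi$ is an optimal coupling for $\Wass_1(\mu,\nu)$, it follows that
$$m_\rho\int_\Omega g\dd x\leq\int f\dd\mu-\int f\dd\nu=\int\big(f(y)-f(y')\big)\dd\pi(y,y')\leq DW.$$
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:1d}]
Take $b'$ to be the right derivative. Let $B$ equal $[b']_R$ on $I$, $-R$ to the left of $I$ and $R$ to its right, so that $B$ is non-decreasing on $\Rsp$. We claim that for $h>0$ and every $t$ satisfying \eqref{eq:hyp-1d},
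$$B(t-h)-\frac{\gamma(t)}h\leq[\sigma(t)]_R\leq B(t+h)+\frac{\gamma(t)}h.$$
If $t+h\notin I$, the upper bound holds because $B(t+h)=R$. Otherwise, \eqref{eq:hyp-1d} and convexity give
$$h\sigma(t)-\gamma(t)\leq b(t+h)-b(t)\leq hb'(t+h),$$
and the upper bound follows because $[\,\cdot\,]_R$ is non-decreasing and $1$-Lipschitz. The lower bound is obtained in the same way from $s=t-h$. As $B(t)$ lies between $B(t-h)$ and $B(t+h)$, the claim implies
$$\abs{[\sigma(t)]_R-B(t)}\leq\frac{\gamma(t)}h+B(t+h)-B(t-h).$$
The difference $B(t+h)-B(t-h)$ is non-negative, and for large $N$ its integral over $[-N,N]$ is $\int_{N-h}^{N+h}B-\int_{-N-h}^{-N+h}B=4Rh$. Hence
$$\int_I\abs{[\sigma]_R-[b']_R}\dd t\leq\frac1h\int_I\gamma\dd t+4Rh,$$
and we take the infimum over $h>0$.
\end{proof}

\section{Stability of Brenier potentials}\label{sec:pot}

Let $\omega_d$ be the volume of the unit ball of $\Rsp^d$.

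\begin{theorem}[Potentials]\label{th:pot}
If $p>d$ and $M_p(\mu),M_p(\nu)\leq M_p$, then
$$\nr{\phi_\mu-\phi_\nu}_{\L^2(\rho)}^2\leq\frac{32p}{p-d}\,\frac{M_\rho}{m_\rho}\,(M_\rho\omega_dD^d)^{1-\frac1p}\,D^2M_p^{1/p}\,\Wass_1(\mu,\nu).$$
\end{theorem}

Along a segment, the slope of a convex function lies between its slopes at the two endpoints. This is why unbounded targets need no separate treatment.

\begin{proof}
Set $w=u-v$ and $F=\nr{\nabla u}+\nr{\nabla v}$, so that $\nr{F}_{\L^p(\rho)}\leq2M_p^{1/p}$. For $x,y\in\Omega$ and $t\in[0,1]$, let $x_t=(1-t)x+ty\in\Omega$.

\emph{Estimate on one segment.} For $t>0$ the map $y\mapsto x_t$ is a homothety. By Fubini's theorem, almost every pair $(x,y)\in\Omega'\times\Omega'$ therefore satisfies $x_t\in\Omega'$ for almost every $t$. Fix such a pair. The functions $a(t)=u(x_t)$ and $b(t)=v(x_t)$ are convex and Lipschitz on $[0,1]$. Their derivatives lie between their values at $0$ and $1$, so they are bounded in absolute value by $R=D(F(x)+F(y))$. Inequality \eqref{eq:subgradient} at the points $x_t$ and $x_s$ is exactly \eqref{eq:hyp-1d} with $\sigma=a'$ and $\gamma(t)=g(x_t)$. Since $w(y)-w(x)=\int_0^1(a'-b')\dd t$, Lemma~\ref{lem:1d} gives
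\begin{equation}\label{eq:two-point}
\abs{w(y)-w(x)}^2\leq16D\,\big(F(x)+F(y)\big)\int_0^1g(x_t)\dd t,
\end{equation}
the case $R=0$ being trivial.

\emph{Average over segments.} We integrate \eqref{eq:two-point}, using $\int w\dd\rho=0$ and the symmetry $(x,y,t)\mapsto(y,x,1-t)$:
\begin{equation}\label{eq:average}
\begin{aligned}
\nr{w}_{\L^2(\rho)}^2&=\frac12\iint\abs{w(y)-w(x)}^2\dd\rho(y)\dd\rho(x)\\
&\leq16D\int_0^1\iint F(x)g(x_t)\dd\rho(y)\dd\rho(x)\dd t.
\end{aligned}
\end{equation}
For fixed $t>0$ and $x$, replace the variable $y$ by $z=x_t$. Then $z\in\Omega$, $\nr{z-x}\leq tD$ and $\mathrm{d}\rho(y)\leq M_\rho t^{-d}\dd z$. Fubini's theorem and Hölder's inequality give
\begin{align*}
\iint F(x)g(x_t)\dd\rho(y)\dd\rho(x)
&\leq M_\rho t^{-d}\int_\Omega g(z)\Big(\int_{\nr{x-z}\leq tD}F(x)\dd\rho(x)\Big)\dd z\\
&\leq M_\rho t^{-d}\,\nr{F}_{\L^p(\rho)}\big(M_\rho\omega_dD^dt^d\big)^{1-\frac1p}\int_\Omega g\dd z.
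\end{align*}
The resulting power of $t$ is $t^{-d/p}$, whose integral over $(0,1)$ is $\frac{p}{p-d}$ because $p>d$. We insert this in \eqref{eq:average} and conclude by Proposition~\ref{prop:gap}.
\end{proof}

\begin{remark}[Constant in the compact case]
If $\mu$ and $\nu$ are carried by the ball $B(0,R_\Y)$, one can take $R=DR_\Y$ on every segment. By symmetry it is then enough to integrate over $t\in[\frac12,1]$, where $t^{-d}\leq2^d$. This gives
$$\nr{\phi_\mu-\phi_\nu}^2_{\L^2(\rho)}\leq2^{d+3}\frac{M_\rho}{m_\rho}D^2R_\Y\Wass_1(\mu,\nu).$$
The corresponding constant in \cite{DM} is $e(d+1)2^d(M_\rho/m_\rho)^2D^2R_\Y$.
\end{remark}

\section{Stability of Brenier maps}\label{sec:maps}

We now apply Lemma~\ref{lem:1d} on the chords of $\Omega$ parallel to a coordinate axis. Set $K=8M_\rho(D^d/m_\rho)^{1/2}$.

\begin{theorem}[Maps]\label{th:maps}
If $\mu$ and $\nu$ are carried by a set $\Y\subset B(0,R_\Y)$, then
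$$\nr{T_\mu-T_\nu}_{\L^2(\rho,\Rsp^d)}\leq\sqrt{dK}\,R_\Y^{3/4}\,\Wass_1(\mu,\nu)^{\frac14}.$$
If instead $p>2$ and $M_p(\mu),M_p(\nu)\leq M_p$, then
$$\nr{T_\mu-T_\nu}_{\L^2(\rho,\Rsp^d)}\leq\sqrt d\,\big(\sqrt K+2\sqrt{M_p}\big)\,\Wass_1(\mu,\nu)^{\frac{p-2}{4p-2}}.$$
\end{theorem}

\begin{proof}
We may assume $W>0$. Fix $R>0$ and a vector $e_i$ of the canonical basis. The orthogonal projection $P$ of $\Omega$ on $\{e_i\}^\perp$ lies in a cube of side $D$, so its $(d-1)$-dimensional measure is at most $D^{d-1}$. For $y\in P$, the set $I_y=\{t\mid y+te_i\in\Omega\}$ is a bounded open interval. For almost every $y$, the point $y+te_i$ belongs to $\Omega'$ for almost every $t\in I_y$. Then \eqref{eq:subgradient} shows that \eqref{eq:hyp-1d} holds on $I_y$ with
$$b(t)=v(y+te_i),\qquad\sigma(t)=\partial_iu(y+te_i),\qquad\gamma(t)=g(y+te_i).$$
Lemma~\ref{lem:1d} and the Cauchy--Schwarz inequality on $P$ give
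\begin{align*}
\int_\Omega\abs{[\partial_iu]_R-[\partial_iv]_R}\dd x
&\leq4\int_P\Big(R\int_{I_y}g(y+te_i)\dd t\Big)^{1/2}\dd y\\
&\leq4\Big(RD^{d-1}\int_\Omega g\dd x\Big)^{1/2}.
\end{align*}
The integrand on the left is at most $2R$, and $\rho\leq M_\rho$. With Proposition~\ref{prop:gap}, we obtain
\begin{equation}\label{eq:truncated}
\nr{[\partial_iu]_R-[\partial_iv]_R}_{\L^2(\rho)}^2\leq KR^{3/2}W^{1/2}.
\end{equation}
In the compact case, truncation at $R=R_\Y$ has no effect, and summing \eqref{eq:truncated} over $i$ proves the first estimate.

Under the moment assumption, the inequality $\abs{s-[s]_R}^2\leq R^{2-p}\abs{s}^p$ shows that truncation moves each of $\partial_iu$ and $\partial_iv$ by at most $\sqrt{M_p}\,R^{1-p/2}$ in $\L^2(\rho)$. Therefore
$$\nr{\partial_iu-\partial_iv}_{\L^2(\rho)}\leq\sqrt K\,R^{3/4}W^{1/4}+2\sqrt{M_p}\,R^{1-p/2}.$$
For $R=W^{-1/(2p-1)}$, both $R^{3/4}W^{1/4}$ and $R^{1-p/2}$ equal $W^{\frac{p-2}{4p-2}}$. Squaring and summing over $i$ proves the second estimate.
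\end{proof}

By Remark~\ref{rk:exponents}, the proof of \eqref{eq:DM-maps}, \eqref{eq:DM-pot} and \eqref{eq:DM-compact} is now complete.

\begin{remark}[Hölder potentials]
In \cite{DM}, estimate \eqref{eq:DM-maps} is deduced from a variant, Theorem 4.3 there. It assumes that the fourth moments are bounded and that both potentials are $\alpha$-Hölder on $\X$ with some constant $H$, where $0<\alpha<1$, and it gives the exponent $\frac1{2(11-8\alpha)}$. This variant also follows from Theorem~\ref{th:maps}; compare \cite[Appendix A]{Ruan}. If $\alpha\leq\frac45$, the choice $p=4$ gives the larger exponent $\frac17$. If $\alpha>\frac45$, consider a point of a chord parallel to $e_i$, at distance $r$ from the nearer end. Convexity gives $\abs{\partial_iu},\abs{\partial_iv}\leq Hr^{\alpha-1}$ at this point. Since $r^{5(\alpha-1)}$ is integrable at $0$, the moments $M_5(\mu)$ and $M_5(\nu)$ are bounded in terms of $d,D,M_\rho,\alpha$ and $H$. The choice $p=5$ then gives the larger exponent $\frac16$.
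\end{remark}

\end{document}
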